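\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bbr}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\A}{\mathbf A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{A doubly exponentially convergent iteration for optimal consumption and investment with random coefficients and smooth non-homogeneous utilities}
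\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal consumption and investment in a market driven by a diffusion factor. The interest rate and the risk premium are bounded and Lipschitz, and the factor has a Lipschitz drift and a constant non-degenerate volatility. For the utility $x^\gamma$, $0<\gamma<1$, and under further conditions, Berdjane and Pergamenshchikov proved that a Feynman--Kac iteration has error $O(n^{-\delta n})$ after $n$ steps. We construct another iteration, also with one linear Feynman--Kac problem per step, whose error is $O(\lambda^{2^n})$, $\lambda<1$, for the normalized value function, the portfolio and the consumption rate. This holds for every finite horizon and every bounded continuous initial guess. The utility need not be homogeneous. We assume that its relative risk aversion lies between two positive constants and has $k$th derivatives in log-wealth bounded by $\exp(Ck^b)$, for some $C$ and $b$. All CRRA utilities and their finite positive combinations are included.
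\end{abstract}

\section{Introduction}

In Merton's problem \cite{Me} an investor trades and consumes on an interval $[0,T]$ so as to maximize the expected utility of consumption and terminal wealth. When the market coefficients depend on a factor that cannot be hedged, closed formulas are rare, and the optimal strategy has to be computed from the Hamilton--Jacobi--Bellman (HJB) equation. For the utility $x^\gamma$ wealth separates from the other variables. If the correlations have a special form, Zariphopoulou's transformation \cite{Za} then makes the equation semilinear. Berdjane and Pergamenshchikov \cite{BP}, following Delong and Kl\"uppelberg \cite{DK}, solved this equation for $0<\gamma<1$ by iterating a Feynman--Kac mapping. Their main theorem bounds the error in the solution and its gradient by $O(n^{-\delta n})$. They point out that the proof depends on the power form and leave other utilities open \cite[Remark 3.3]{BP}.

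Related fixed-point schemes have since been developed for Epstein--Zin preferences \cite{KSS} and for spread markets \cite{AP}. Global convergence of policy iteration for constrained CRRA portfolios is proved in \cite{HKJ}. For general utilities of terminal wealth, Nadtochiy and Zariphopoulou \cite{NZ} proved convergence of a splitting scheme. Faster rates come from the link between policy iteration and Newton's method \cite{PB}. When only the drift is controlled, geometric convergence is proved in \cite{KSSz}. Ma, Wang and Zhang \cite{MWZ} obtain the rate $\lambda^{2^n}$ for entropy-regularized drift control, and for a special scalar problem with controlled diffusion. For uniformly elliptic controlled diffusions, Miao \cite{Mi} proves global convergence in dimension one or under structural conditions, and a quadratic rate for special one-dimensional models. Gomes et al.\ \cite{GG} study, among other schemes, a smoothed Newton method for viscous Hamilton--Jacobi equations with a small initial residual.

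These rate results do not cover a non-homogeneous utility in a factor market. There the HJB equation is fully nonlinear in at least two space variables, the unbounded control enters the diffusion, and the equation degenerates where the portfolio vanishes. In this paper we obtain the global rate $\lambda^{2^n}$ for this problem. We assume a bounded Lipschitz interest rate and risk premium, a factor with Lipschitz drift and constant non-degenerate volatility, and a relative risk aversion that is bounded, bounded away from zero and quantitatively smooth. These assumptions contain those of \cite{BP}. They also allow arbitrary constant correlations and mean-reverting factors, and they drop the additive structure imposed there on the drift. The iteration has to be changed: we show that the scheme of \cite{BP} converges at best factorially when the market is incomplete.

Our scheme is policy iteration with a smoothing step. Smoothing a Newton method to compensate for lost derivatives is the idea of Nash and Moser \cite{Mo}. In place of a frequency cut-off that depends on the current error, we clip each Littlewood--Paley block at a prescribed level, an operation related to wavelet shrinkage \cite{DJ}. Clipping leaves the true solution unchanged and makes every other function regular. This gives a Volterra inequality on the whole space of bounded continuous functions, and hence global convergence. Near the solution, the losses caused by smoothing turn out to be summable, so that the order of convergence is two.

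As an input we need bounds on all wealth derivatives of the value function, with controlled growth in the order. Two derivatives under bounded risk aversion go back to Kramkov and S\^irbu \cite{KS}. We prove the quantitative statement that we need from the equation for the marginal value. That equation, or its forward--backward form, is used in \cite{NZ,HH}, and by Fromm and Imkeller \cite{FI}, who obtain Lipschitz bounds for utilities on the real line.

Section~\ref{s:model} describes the market and Section~\ref{s:main} states the results. Section~\ref{s:ex} gives an example. The Feynman--Kac mapping is studied in Section~\ref{s:map}, and Section~\ref{s:ver} contains the verification theorem. The main results are proved in Section~\ref{s:proofs}. The regularity estimates are in the Appendix.

\section{Market model}\label{s:model}

Let $W$ and $V$ be independent Brownian motions of dimensions $d$ and $m$ on a filtered probability space satisfying the usual conditions. A prime denotes the transpose of a vector or matrix, and the derivative of a function of one variable. The bond, the stocks and the factor follow
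\begin{gather*}
\dd S_0=rS_0\dd t,\qquad
\dd S_i=S_i\Big(\mu_i\dd t+\sum_{j=1}^d\sigma_{ij}\dd W^j\Big),\quad 1\le i\le d,\\
\dd Y=F\dd t+\Gamma'\dd W+\Lambda'\dd V .
\end{gather*}
Here $r,\mu,\sigma,F$ are functions of $(t,Y_t)$, the matrix $\sigma$ is invertible, and $\Gamma$, $\Lambda$ are constant $d\times m$ and $m\times m$ matrices. The risk premium is $\theta=\sigma^{-1}(\mu-r\mathbf 1)$.

A strategy $\vartheta=(\pi,c)$ is \emph{admissible} on $[t,T]$ if it is progressively measurable, takes values in $\bbr^d\times[0,\infty)$, and $\int_t^T(|\pi_s|^2+c_s)\dd s<\infty$ a.s. The vector $\pi$ is $\sigma'$ times the vector of fractions of wealth held in the stocks, and $c$ is consumption per unit of wealth. Thus
\[
\dd X=X(r+\pi'\theta-c)\dd s+X\pi'\dd W,\qquad X_t=x>0 .
\]
With $Y_t=y$ and $U(0)=U(0+)$, the investor maximizes
\[
J(t,x,y,\vartheta)=\E\Big(\int_t^TU(c_sX_s)\dd s+U(X_T)\Big).
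\]
We shall see in Section~\ref{s:ver} that $J$ is well defined in $[-\infty,\infty)$.

\subsection{Conditions}

We write $\|f\|$ for the supremum of $|f|$ over all variables and $\|f(t)\|$ for the supremum at a fixed time. The operators $\nabla$ and $\dv$ act on $y$.

\medskip\noindent$\A_1)$ \emph{The functions $r$ and $\theta$ are bounded, continuous, and Lipschitz in $y$ uniformly in $t$.}

\medskip\noindent$\A_2)$ \emph{The function $F$ is continuous and Lipschitz in $y$ uniformly in $t$. The matrix $\Gamma'\Gamma+\Lambda'\Lambda$ is invertible.}

\medskip\noindent$\A_3)$ \emph{The utility $U$ is smooth on $(0,\infty)$ and $U'>0$. There are positive constants $R_1,R_2,C_0,b_0$ such that $g(\xi)=\ln U'(e^\xi)$ satisfies}
\[
R_1\le -g'\le R_2,\qquad \|g^{(k)}\|\le\exp(C_0k^{b_0})\quad\text{for all }k\ge1 .
\]

The function $-g'$ is the relative risk aversion $-xU''(x)/U'(x)$ at $x=e^\xi$. We denote the inverse function of $g$ by $\iota$. After a linear change of $y$ we may and do assume that $\Gamma'\Gamma+\Lambda'\Lambda=I_m$. The letter $C$ denotes constants that depend only on $T$, the dimensions, the bounds and Lipschitz constants in $\A_1)$--$\A_3)$, and two cut-off functions fixed in Section~\ref{s:main}. Subscripts show any further dependence.

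\begin{remark}
The model of \cite{BP} has $U(x)=x^\gamma$ and, before normalization, $\Gamma'=\beta\sqrt{1-\rho^2}\,\sigma_*$ with $\sigma_*\sigma_*'=I_m$, and $\Lambda=\beta\rho I_m$. The first two conditions of \cite{BP} imply $\A_1)$ and $\A_2)$, and $\A_3)$ holds because $g$ is affine. The third condition of \cite{BP} is not needed here.
\end{remark}

\subsection{The HJB equation}

We use the variable $\xi=\ln x$ and put $\cK=[0,T]\times\bbr\times\bbr^m$. The generators of $Y$ and of $Z=(\xi,Y)$ are $\cG_Y=\frac12\tr\nabla^2+F'\nabla$ and
\[
\cG^\vartheta f=\cG_Yf+\tfrac12|\pi|^2f_{\xi\xi}+\pi'\Gamma\nabla f_\xi
+\big(r+\pi'\theta-\tfrac12|\pi|^2-c\big)f_\xi .
\]
The HJB equation on $\cK$ is
\begin{equation}\label{hjb}
v_t+\sup_{\vartheta}\big\{\cG^\vartheta v+U(ce^\xi)\big\}=0,\qquad v(T,\xi,y)=U(e^\xi).
\end{equation}
We measure values in units of $w(\xi)=e^{\xi+g(\xi)}=xU'(x)$. To a function $f$ on $\cK$ we associate
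\begin{equation}\label{pa}
\begin{gathered}
v_f=(1+T-t)U(e^\xi)+wf,\\
p_f=1+T-t+f_\xi+(1+g')f,\qquad a_f=-g'p_f-\partial_\xi p_f .
\end{gathered}
\end{equation}
Then $\partial_\xi v_f=wp_f$ and $(\partial_\xi-\partial_\xi^2)v_f=wa_f$. If $v=v_h$ with $p_h>0$ and $a_h>0$, the supremum in \eqref{hjb} is attained at $\vartheta^*=(\pi^*,c^*)$, where
\begin{equation}\label{opt}
\pi^*=\frac{\theta p_h+\Gamma\nabla p_h}{a_h},\qquad
c^*=\exp\{\iota(g+\ln p_h)-\xi\}.
\end{equation}

\section{Main results}\label{s:main}

Let $\cX$ be the space of bounded continuous functions on $\cK$. One step of the scheme smooths a function from $\cX$, forms a strategy from it, and evaluates that strategy.

\emph{Smoothing.} Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $P_0$, $P_j$ $(j\ge1)$ and $\wt P_j$ $(j\ge0)$ be the convolution operators with Fourier multipliers
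\[
\chi(|\varsigma|),\qquad \chi(2^{-j}|\varsigma|)-\chi(2^{1-j}|\varsigma|),\qquad \chi(2^{-j-1}|\varsigma|).
\]
A superscript shows the variable on which they act. Put $\Pi_{ij}=P_i^\xi P_j^y$ and $\wt\Pi_{ij}=\wt P_i^\xi\wt P_j^y$, so that $\wt\Pi_{ij}\Pi_{ij}=\Pi_{ij}$. Let $[s]_\tau=\max(-\tau,\min(s,\tau))$. For $K\ge1$ define
\begin{equation}\label{S}
\cS_Kf=\sum_{i,j\ge0}\wt\Pi_{ij}\big[\Pi_{ij}f\big]_{K\tau_{ij}},\qquad
\tau_{ij}=2^{-\omega(i)-5j/2},\qquad \omega(i)=i\ln^2(i+1).
\end{equation}

\emph{Strategy.} Fix a smooth nondecreasing function $\varphi$ with $\varphi(s)=1/2$ for $s\le0$ and $\varphi(s)=s$ for $s\ge1$. Put $\varphi_K(s)=\varphi(Ks)/K$. With $p=p_{\cS_Kf}$ and $a=a_{\cS_Kf}$, let $\vartheta_{K,f}=(\pi,c)$ be the feedback
\begin{equation}\label{fb}
\pi=\frac{\theta p+\Gamma\nabla p}{\varphi_K(a)},\qquad
c=\exp\{\iota(g+\ln\varphi_K(p))-\xi\}.
\end{equation}

\emph{Evaluation.} The Feynman--Kac mapping is
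\begin{equation}\label{L}
\cL_Kf(t,\xi,y)=\frac{J(t,e^\xi,y,\vartheta_{K,f})-(1+T-t)U(e^\xi)}{w(\xi)} .
\end{equation}
Section~\ref{s:map} shows that it maps $\cX$ into itself. Given $h_0\in\cX$ and levels $K_n\ge1$, we set
\begin{equation}\label{scheme}
\wt h_n=\cS_{K_n}h_n,\qquad \vartheta_n=(\pi_n,c_n)=\vartheta_{K_n,h_n},\qquad h_{n+1}=\cL_{K_n}h_n .
\end{equation}

\begin{theorem}\label{t:1}
Assume $\A_1)$--$\A_3)$. There are $K_*\ge1$ and $h\in\cX$ with the following properties.

\emph{(i)} For every $K\ge K_*$, the function $h$ is the only solution of $\cL_Kf=f$ in $\cX$. The function $v_h$ is a classical solution of \eqref{hjb}.

\emph{(ii)} Suppose that $K_n=O(\ln\ln n)$ and that $K_n\ge K_*$ for all large $n$. Then for every $h_0\in\cX$ there are $B^*<\infty$ and $0<\lambda<1$ such that, for all $n\ge0$,
\begin{equation}\label{rate}
\|h-h_n\|+\sum_{k=0}^2\sum_{l=0}^1\big\|\partial_\xi^k\nabla^l(h-\wt h_n)\big\|\le B^*\lambda^{2^n}.
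\end{equation}
\end{theorem}

Any constant sequence $K_n=K\ge K_*$ is allowed. So is $K_n=\ln\ln(n+16)$, which requires no knowledge of $K_*$.

\begin{theorem}\label{t:2}
Under the assumptions of Theorem~\ref{t:1}\,\emph{(ii)}, the optimal value is $v_h(t,\ln x,y)$ and the feedback \eqref{opt} is optimal. The feedbacks $\vartheta_n$ define admissible strategies, and $B^*,\lambda$ can be chosen so that also
\begin{gather*}
\|\pi^*-\pi_n\|+\|c^*-c_n\|\le B^*\lambda^{2^n},\\
0\le\sup_\vartheta J(t,x,y,\vartheta)-J(t,x,y,\vartheta_n)\le B^*\,xU'(x)\,\lambda^{2^{n+1}}
\end{gather*}
for all $n\ge0$ and all $(t,x,y)$.
\end{theorem}

The next result shows that no analysis of the earlier scheme can give this rate, and that the exponent $2^n$ is exact for \eqref{scheme}.

\begin{proposition}\label{p:low}
Let $U(x)=x^\gamma$ with $0<\gamma<1$.

\emph{(i)} In the setting of \cite{BP} with $\rho>0$, let $\bar h_n$ be the iterates defined there and $\bar h$ their limit. There is $\kappa>0$ such that $|\bar h(0,y)-\bar h_n(0,y)|\ge(\kappa T)^{n+1}/(n+1)!$ for all $n$ and $y$.

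\emph{(ii)} Assume $\A_2)$, let $r,\theta$ be constant and $K_n=K>K_*$, and let $h_0\in\cX\setminus\{h\}$ depend on $t$ only. Then the iterates \eqref{scheme} satisfy $\|h-h_n\|\ge\lambda_0^{2^n}$ for some $\lambda_0>0$ and all $n\ge1$.
\end{proposition}

These three results are proved in Section~\ref{s:proofs}.

\begin{remark}
An accuracy $\eps$ is reached in at most $\log_2\ln(1/\eps)+O(1)$ steps. The scheme of \cite{BP} with $\rho>0$ needs a number of steps of order $\ln(1/\eps)/\ln\ln(1/\eps)$. As in \cite{BP}, we count exact steps and do not study their discretization. A step of \eqref{scheme} involves $m+1$ space variables. For a CRRA utility and $h_0$ independent of $\xi$, all iterates are independent of $\xi$ by homogeneity, and only $m$ variables remain. We do not give explicit values of $K_*$, $B^*$ or $\lambda$.
\end{remark}

\section{A stochastic volatility example}\label{s:ex}

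Take $d=m=2$, constants $r,\mu_i,\kappa_i$, $\beta_i>0$, $\rho_i\in[0,1]$, and
\[
\dd S_i=S_i\big(\mu_i\dd t+\sigma_i(Y)\dd W^i\big),\qquad
\dd Y^i=-\kappa_iY^i\dd t+\beta_i\Big(\rho_i\dd V^i+\sqrt{1-\rho_i^2}\dd W^i\Big).
\]
If the $\sigma_i$ are Lipschitz on $\bbr^2$ and bounded below by a positive constant, then $\A_1)$ and $\A_2)$ hold. Unequal $\rho_i$, the unbounded drift and a general dependence of $\sigma_i$ on both factors each fall outside \cite{BP}.

Let $U'(x)=\sum_{l=1}^{L}\alpha_lx^{-\gamma_l}$ with $\alpha_l,\gamma_l>0$. For instance, $U(x)=\sqrt x+\ln x-1/x$. Then
\[
-g'(\xi)=\frac{\sum_l\gamma_l\alpha_le^{-\gamma_l\xi}}{\sum_l\alpha_le^{-\gamma_l\xi}}
\]
lies between $\min\gamma_l$ and $\max\gamma_l$. In the complex strip $|\operatorname{Im}\xi|\max\gamma_l\le\pi/3$, the real part of the denominator is at least half the sum of the moduli of its terms. So $g'$ is bounded and holomorphic there. Cauchy's estimates give $\|g^{(k)}\|\le C^kk!$, and $\A_3)$ holds with $b_0=2$.

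\section{Properties of the mapping $\cL_K$}\label{s:map}

From now on we assume $\A_1)$--$\A_3)$. The following auxiliary result, proved in the Appendix, defines $h$ and $K_*$.

\begin{proposition}\label{p:reg}
There are $h\in\cX\cap C^{1,2}(\cK)$ and $K_*\ge1$ such that $v_h$ solves \eqref{hjb} and
\begin{equation}\label{reg}
p_h\ge1/K_*,\qquad a_h\ge1/K_*,\qquad \|\Pi_{ij}h\|\le K_*\tau_{ij}\quad\text{for all }i,j\ge0 .
\end{equation}
\end{proposition}

We write $A(K)$ for any quantity of the form $\exp(CK^C)$. By scaling of the convolution kernels,
\begin{equation}\label{bern}
\|\partial_\xi^k\nabla^l\Pi_{ij}f(t)\|+\|\partial_\xi^k\nabla^l\wt\Pi_{ij}f(t)\|\le C_{k,l}\,2^{ki+lj}\|f(t)\| .
\end{equation}
We measure the distance from $f\in\cX$ to $h$ by
\[
\varrho_t(f)=\sum_{i,j\ge0}2^{2i+j}\min\big\{\|\Pi_{ij}(f-h)(t)\|,\ \tau_{ij}\big\},\qquad
\varrho(f)=\sup_t\varrho_t(f).
\]
A minimum is at most the geometric mean, and $\sum2^{2i+j}\sqrt{\tau_{ij}}<\infty$. Hence
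\begin{equation}\label{half}
\varrho_t(f)^2\le C\|(f-h)(t)\| .
\end{equation}

\begin{proposition}\label{p:S}
Let $f\in\cX$, $K\ge1$ and $(\pi,c)=\vartheta_{K,f}$. Then $\pi,c$ are continuous, and
\begin{equation}\label{coef}
\pi,\ \pi_\xi,\ \pi_{\xi\xi},\ \nabla\pi,\ \nabla\pi_\xi,\ c,\ 1/c,\ c_\xi,\ \nabla c\quad\text{are bounded by }CK^C,
\end{equation}
with $y$-derivatives in the weak sense. If $K\ge K_*$, then
\begin{equation}\label{Serr}
\sum_{k\le2,\ l\le1}\|\partial_\xi^k\nabla^l(\cS_Kf-h)(t)\|+\|(\vartheta_{K,f}-\vartheta^*)(t)\|\le A(K)\varrho_t(f).
\end{equation}
In particular, $\cS_Kh=h$ and $\vartheta_{K,h}=\vartheta^*$ for $K\ge K_*$.
\end{proposition}

\begin{proof}
We have $\sum2^{4i+2j}\tau_{ij}<\infty$. By \eqref{bern}, the derivatives $\partial_\xi^k\nabla^l\cS_Kf$ with $k\le4$, $l\le2$ are continuous and bounded by $CK$. Moreover $\varphi_K\ge1/(2K)$ and $|\ln c|\le|\ln\varphi_K(p)|/R_1$. Differentiating \eqref{fb} gives \eqref{coef}.

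Let $K\ge K_*$. By \eqref{reg} no block of $h$ is clipped, so $\cS_Kh=\sum\Pi_{ij}h=h$. The inequality
\[
\big|[s_1]_{K\tau}-[s_2]_{K\tau}\big|\le2K\min\{|s_1-s_2|,\tau\}
\]
and \eqref{bern} bound the sum in \eqref{Serr}. Again by \eqref{reg}, $\varphi_K$ does not change $p_h$ or $a_h$, so $\vartheta_{K,h}=\vartheta^*$. Finally, on the range $|p|+|a|+|\nabla p|\le CK$ the expressions \eqref{fb} are Lipschitz functions of $(p,a,\nabla p)$ with constant $CK^C$.
\end{proof}

By \eqref{coef}, the equation for $Z=(\xi,Y)$ under $\vartheta_{K,f}$ has Lipschitz coefficients. It has a unique strong solution, and the resulting strategy is bounded, hence admissible.

\begin{proposition}\label{p:vol}
For $K\ge1$ the mapping $\cL_K$ sends $\cX$ into $\cX$. If $K\ge K_*$, then for every $f\in\cX$
\begin{equation}\label{vol}
\|(h-\cL_Kf)(t)\|\le A(K)\int_t^T\|(h-f)(s)\|\dd s,\qquad
\|h-\cL_Kf\|\le A(K)\varrho(f)^2 .
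\end{equation}
\end{proposition}

\begin{proof}
Let $\vartheta=(\pi,c)=\vartheta_{K,f}$ and $x=e^\xi$. Since $\partial_\xi v_h=xU'(c^*x)$, equation \eqref{hjb} gives $(\partial_t+\cG^\vartheta)v_h+U(cx)=-w\ell$, where
\begin{equation}\label{ell}
\ell=\frac{a_h}2|\pi-\pi^*|^2+\frac{U(c^*x)-U(cx)+(c-c^*)xU'(c^*x)}{xU'(x)} .
\end{equation}
For $\tilde c$ between $c$ and $c^*$, condition $\A_3)$ and \eqref{coef} give $x|U''(\tilde cx)|/U'(x)\le CK^C$. So Taylor's formula yields
\begin{equation}\label{ell2}
0\le\ell\le A(K)|\vartheta-\vartheta^*|^2 .
\end{equation}
The function $\ln w$ is Lipschitz, and the coefficients of the process $\xi_s$ are bounded by $CK^C$. Thus $w(\xi_s)$ has moments of all orders, and $\E w(\xi_s)\le A(K)w(\xi_t)$. The first space derivatives of $v_h$ are bounded by $Cw$. It\^o's formula therefore gives
\begin{equation}\label{loss}
(h-\cL_Kf)(t,\xi,y)=\frac1{w(\xi)}\,\E\int_t^Tw(\xi_s)\,\ell(s,Z_s)\dd s,\qquad Z_t=(\xi,y).
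\end{equation}
The right side is bounded. It is continuous because $Z$ depends continuously on its initial data. The bounds \eqref{vol} follow from \eqref{ell2}, \eqref{Serr} and \eqref{half}.
\end{proof}

The first bound in \eqref{vol} will give global convergence. To obtain the rate we estimate $\cL_Kf$ in the distance $\varrho$ itself.

\begin{proposition}\label{p:quad}
There is a constant $L_0$ such that, if $K\ge K_*$, $L\ge L_0$ and $\varrho(f)^2\le e^{-L}$, then
\[
\varrho(\cL_Kf)\le A(K)\exp\Big\{-L\Big(1-\frac C{\ln^2L}\Big)\Big\}.
\]
\end{proposition}

\begin{proof}
Let $\phi$ be the right side of \eqref{loss}. We first show that
\begin{equation}\label{gain}
\|\Pi_{ij}\phi\|\le A(K)\,2^{2i-j}\,\|\ell\| .
\end{equation}
It suffices to do this when $r,\theta,F,\pi,c,\ell$ are smooth and bounded with all derivatives. Indeed, we can approximate them locally uniformly by such functions, keeping $\|\ell\|$, the bounds \eqref{coef} and the constants in $\A_1)$, $\A_2)$ under control. By stability of stochastic differential equations the corresponding functions $\phi$ converge boundedly and pointwise, and so do their blocks.

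In the smooth case Girsanov's theorem turns \eqref{loss} into a Feynman--Kac functional with smooth bounded coefficients. So $\phi$ is smooth with bounded derivatives and $(\partial_t+\cG^\vartheta)(w\phi)=-w\ell$. This backward equation requires no ellipticity \cite[Chapter 2]{Kr}. Put $\varpi=1+g'$ and $\bar\mu=r+\pi'\theta-\frac12|\pi|^2-c$. After division by $w$ the equation reads
\begin{align*}
-(\partial_t+\cG_Y)\phi={}&\ell+\tfrac12|\pi|^2\phi_{\xi\xi}+\pi'\Gamma\nabla(\phi_\xi+\varpi\phi)
+(\bar\mu+\varpi|\pi|^2)\phi_\xi\\
&+\big(\bar\mu\varpi+\tfrac12|\pi|^2(\varpi^2+g'')\big)\phi .
\end{align*}
We write the right side in divergence form. For example, with $\mathbf b=\Gamma'\pi$,
\[
\mathbf b'\nabla\phi_\xi=\partial_\xi\dv(\mathbf b\phi)-\partial_\xi(\phi\dv\mathbf b)-\dv(\mathbf b_\xi\phi)+\phi\dv\mathbf b_\xi .
\]
The only derivatives of $\pi$ and $c$ that occur are among those in \eqref{coef}. Since $\|\phi\|\le A(K)\|\ell\|$, we obtain
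\[
(\partial_t+\cG_Y)\phi=\sum_{k=0}^2\partial_\xi^k(f_{0k}+\dv f_{1k}),\qquad
\|f_{0k}\|+\|f_{1k}\|\le A(K)\|\ell\| .
\]
The operator $P_i^\xi$ commutes with $\partial_t+\cG_Y$, and $P_i^\xi\partial_\xi^k$ has norm at most $C2^{2i}$ for $k\le2$. Lemma~\ref{l:lin}(a), applied to $P_i^\xi\phi$ for each fixed $\xi$, proves \eqref{gain}.

By \eqref{ell2} and \eqref{Serr}, $\|\ell\|\le A(K)e^{-L}$. Hence
\[
\varrho(\cL_Kf)\le A(K)\sum_{i,j\ge0}\min\big\{2^{4i}e^{-L},\ 2^{2i-\omega(i)-3j/2}\big\}.
\]
Let $I=4L/\ln^2L$, so that $\omega(I)\sim4L$ as $L\to\infty$. The terms with $j>L$ sum to at most $C2^{-3L/2}\le Ce^{-L}$. Those with $i>I$ sum to at most $C2^{-\omega(I)/2}$, which is at most $Ce^{-L}$ for large $L$. The remaining terms sum to at most $C(L+1)2^{4I}e^{-L}$. This proves the proposition.
\end{proof}

\section{Verification theorem}\label{s:ver}

\begin{theorem}\label{t:ver}
Under $\A_1)$--$\A_3)$, every admissible $\vartheta$ satisfies $J(t,x,y,\vartheta)\le v_h(t,\ln x,y)$. Equality holds for $\vartheta^*$.
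\end{theorem}

\begin{proof}
Let $X$ be the wealth under $\vartheta=(\pi,c)$. Let $\bar X$ be the wealth under the strategy $(0,1)$ with initial capital $\eps>0$, so that $\bar X\ge\eps e^{-CT}$. Then $\wh X=X+\bar X$ is the wealth under the admissible strategy $(\wh\pi,\wh c)=(\pi X,\,cX+\bar X)/\wh X$. Both $\wh X$ and $\wh c\wh X$ are at least $\eps e^{-CT}$.

By It\^o's formula and \eqref{hjb},
\[
v_h(s,\ln\wh X_s,Y_s)+\int_t^sU(\wh c_{\tau}\wh X_{\tau})\dd\tau
\]
is a local supermartingale. It is bounded below, because $v_h$ increases in $\xi$ and is bounded for each fixed $\xi$. Hence it is a supermartingale. Since $U$ is increasing, its terminal value dominates the reward of $\vartheta$. So $J$ is well defined and $J(t,x,y,\vartheta)\le v_h(t,\ln(x+\eps),y)$. Let $\eps\to0$. Equality for $\vartheta^*$ is \eqref{loss} with $f=h$ and $K=K_*$, in which case $\ell=0$.
\end{proof}

\section{Proofs}\label{s:proofs}

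\subsection{Proof of Theorem~\ref{t:1}}

Take $h$ and $K_*$ from Proposition~\ref{p:reg}. For $K\ge K_*$, the first bound in \eqref{vol} gives $\cL_Kh=h$. Together with Gronwall's lemma it excludes any other fixed point. This proves (i).

Put $\Delta_n=h-h_n$. Since $K_n=O(\ln\ln n)$, there is $n_0\ge1$ such that $K_n\ge K_*$ and $A(K_n)\le\sqrt n$ for $n\ge n_0$. Iterating \eqref{vol}, we get
\[
\|\Delta_n\|\le\|\Delta_{n_0}\|\,\sqrt{n!}\;\frac{T^{\,n-n_0}}{(n-n_0)!},\qquad n\ge n_0 .
\]
By \eqref{half}, $L_n=-\ln\varrho(h_n)$ satisfies $L_n\ge n$ for large $n$. If $L_n=\infty$ for some $n\ge n_0$, then $h_n$ and all later iterates equal $h$. Otherwise we apply Proposition~\ref{p:quad} with $L=2L_n$. As $\ln A(K_n)\le\ln L_n$, it gives, for large $n$,
\begin{equation}\label{rec}
L_{n+1}\ge2L_n\Big(1-\frac C{\ln^2L_n}\Big).
\end{equation}
In particular $L_{n+1}\ge\frac32L_n$ for large $n$, so that eventually $\ln L_n\ge n/3$. Substituting this in \eqref{rec} gives $L_{n+1}\ge2L_n(1-9C/n^2)$. The series $\sum n^{-2}$ converges, and therefore $\liminf2^{-n}L_n>0$.

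Thus $\varrho(h_n)\le\lambda_1^{2^n}$ for some $\lambda_1<1$ and all large $n$. By \eqref{Serr} and the second bound in \eqref{vol}, the left side of \eqref{rate} is then at most
\[
\sqrt n\,\big(\varrho(h_{n-1})^2+\varrho(h_n)\big)\le2\sqrt n\,\lambda_1^{2^n}.
\]
It is finite for every $n$. So \eqref{rate} holds for any $\lambda\in(\lambda_1,1)$ and a suitable $B^*$.\qed

\subsection{Proof of Theorem~\ref{t:2}}

Optimality is Theorem~\ref{t:ver}, and admissibility was shown after Proposition~\ref{p:S}. The bound for the strategies follows from \eqref{Serr} and the estimate of $\varrho(h_n)$ just obtained. By \eqref{L}, the loss of value under $\vartheta_n$ equals $w\Delta_{n+1}$, to which \eqref{rate} applies.\qed

\subsection{Proof of Proposition~\ref{p:low}}

(i) The scheme of \cite{BP} is $\bar h_0=1$ and
\[
\bar h_{n+1}(t,y)=\E G_{t,T}+\frac1{q_*}\int_t^T\E\big[G_{t,s}\,\bar h_n(s,\eta_s^{t,y})^{1-q_*}\big]\dd s .
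\]
Here $\eta$ is a diffusion, the weights $G_{t,s}\ge1$ are bounded, and $q_*=(1-\rho^2\gamma)^{-1}>1$. All iterates and the fixed point $\bar h$ take values in one interval $[1,M]$. The mapping reverses order, so $d_n=(-1)^n(\bar h-\bar h_n)\ge0$. Put $\kappa=\min(1,q_*-1)/(q_*M^{q_*})$. The fixed-point equation gives $d_0\ge\kappa(T-t)$, and the mean value theorem gives
\[
\inf_yd_{n+1}(t,y)\ge\kappa\int_t^T\inf_yd_n(s,y)\dd s .
\]
The claim follows by induction.

(ii) If $f$ depends only on $t$, then $\cS_Kf=[f]_K$, and $\vartheta_{K,f}$ and $\cL_Kf$ depend only on $t$. This therefore holds for all $h_n$ and for their limit $h$, and
\[
c_n=\varphi_K\big(1+T-t+\gamma[h_n]_K\big)^{-1/(1-\gamma)} .
\]
This is a monotone function of $h_n(t)$. By \eqref{reg}, $|h|\le K_*<K$ and $p_h\ge1/K_*>1/K$. So its derivative is bounded away from zero near $h(t)$, uniformly in $t$. The $\Delta_n$ are uniformly bounded, and hence $|c_n-c^*|\ge\kappa|\Delta_n|$ for some $\kappa>0$.

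After decreasing $\kappa$, formulas \eqref{ell} and \eqref{loss} give $\Delta_{n+1}(t)\ge\kappa\int_t^T\Delta_n(s)^2\dd s$. As $\Delta_0\not\equiv0$, there is $t_1>0$ with $\Delta_1>0$ on $[0,t_1]$. Let $e_n$ be the minimum of $\Delta_n$ on $[0,2^{1-n}t_1]$. Then $e_{n+1}\ge\kappa t_12^{-n}e_n^2$, so $2^{-n}\ln e_n$ is bounded below.\qed

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Linear estimates in the factor variable}

For $s>0$ put $|\phi|_s=\sup_j2^{js}\|P_j^y\phi\|$. This is the H\"older--Zygmund norm in $y$, taken uniformly in the other variables. It has an equivalent description by finite differences, and for non-integer $s$ it is equivalent to the usual H\"older norm \cite[Section 2.5]{Tr}. In particular it can be estimated on unit balls separately.

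We use two standard facts, which follow from \cite[Lemmas 2.1 and 2.4]{BCD}. For $i,k\ge1$,
\begin{equation}\label{revb}
\|P_i^\xi f\|\le C^{k+1}2^{-ik}\|\partial_\xi^kf\| .
\end{equation}
If $\psi$ is smooth, bounded with its derivatives, and $\psi(T)=0$, then
\begin{equation}\label{heat}
\|P_j^y\psi\|\le C2^{-2j}\,\big\|P_j^y(\psi_t+\tfrac12\tr\nabla^2\psi)\big\|,\qquad j\ge0 .
\end{equation}

\begin{lemma}\label{l:lin}
Let $F$ and $\phi$ be smooth and bounded with all derivatives on $[t_0,T]\times\bbr^m$. Let $\phi(T)=0$ and $f=(\partial_t+\cG_Y)\phi$. The following bounds hold with constants that depend on $F$ only through its Lipschitz constant in $y$.
\begin{itemize}
\item[\rm(a)] $|\phi|_1\le C(\|f_0\|+\|f_1\|)$ if $f=f_0+\dv f_1$.
\item[\rm(b)] $|\phi|_2\le C\|f\|$.
\item[\rm(c)] $|\phi|_{11/4}\le C|f|_{3/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar y_t$ solve $\dd\bar y_t=F(t,\bar y_t)\dd t$. Every point lies on such a curve. Put $\chi_0(y)=\chi(|y|)$ and $\psi(t,y)=\chi_0(y)\phi(t,y+\bar y_t)$. With $\phi$ and $f$ evaluated at $(t,y+\bar y_t)$,
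\begin{equation}\label{loc}
\psi_t+\tfrac12\tr\nabla^2\psi=\chi_0f+\mathbf b'\nabla\phi+\tfrac12\phi\tr\nabla^2\chi_0 ,
\end{equation}
where $\mathbf b=\nabla\chi_0-\chi_0\,(F(t,y+\bar y_t)-F(t,\bar y_t))$. We have $\|\mathbf b\|+\|\nabla\mathbf b\|\le C$ for all curves.

In case (a), the right side of \eqref{loc} has the form $\wt f_0+\dv\wt f_1$, where $\wt f_0(t)$ and $\wt f_1(t)$ are bounded by $C(\|f_0\|+\|f_1\|+\|\phi(t)\|)$. Duhamel's formula and a supremum over the curves give
\[
\|\phi(t)\|\le C\int_t^T(s-t)^{-1/2}\big(\|f_0\|+\|f_1\|+\|\phi(s)\|\big)\dd s .
\]
The singular Gronwall lemma yields $\|\phi\|\le C(\|f_0\|+\|f_1\|)$. Now \eqref{heat} bounds $|\psi|_1$ by the same quantity, which proves (a).

The same Duhamel argument, applied to $\|\phi(t)\|+\|\nabla\phi(t)\|$, bounds this sum by $C\|f\|$. So the right side of \eqref{loc} is bounded by $C\|f\|$, and \eqref{heat} gives (b). By (b), that right side is bounded by $C|f|_{3/4}$ in the norm $|\cdot|_{3/4}$. Then \eqref{heat} gives (c).
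\end{proof}

\subsection{The regularized marginal equation}

Fix $\eps\in(0,1]$. Until the last step of the proof of Proposition~\ref{p:reg}, we replace $r,\theta,F$ by functions that are smooth and bounded with all derivatives. We choose them to satisfy $\A_1)$, $\A_2)$ uniformly in $\eps$ and to converge to the original coefficients locally uniformly as $\eps\to0$.

The unknown $u(t,\xi,y)$ will be the logarithm of the marginal value of wealth for \eqref{hjb} with the added term $\frac\eps2v_{\xi\xi}$. In terms of $u$ define
\begin{gather*}
R=-u_\xi,\qquad \pi=\frac{\theta+\Gamma\nabla u}R,\qquad \zeta=\iota(u),\qquad c=e^{\zeta-\xi},\qquad R_c=-g'(\zeta)\in[R_1,R_2],\\
\cD_1f=\pi f_\xi+\Gamma\nabla f,\qquad \cD_2f=(\Lambda\nabla f,\sqrt\eps f_\xi),\qquad \cD=(\cD_1,\cD_2),\\
\nu=\cD_2(u+\xi),\qquad \cG=\cG^{(\pi,c)}+\tfrac\eps2\partial_\xi^2 .
\end{gather*}
Then $\cG f^2=2f\cG f+|\cD f|^2$ and $\cD_1u=-\theta$. We consider the equation
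\begin{equation}\label{u}
(\partial_t+\cG)u+r+\tfrac12|\theta|^2+\tfrac12|\nu|^2=0,\qquad u(T)=g .
\end{equation}
A solution on $[t_0,T]$ is called \emph{regular} if $u-g$ is smooth and bounded with all derivatives and $\inf R>0$. In the next three lemmas $u$ is a regular solution, and the constants do not depend on $\eps$ or $t_0$. The maximum principle is applied only to bounded functions and to operators with bounded coefficients.

\begin{lemma}\label{l:grad}
We have $R_1\le R\le R_2$ and $|u-g|+|\ln c|+|c_\xi|+|\nabla u|+|\pi|+|\nu|\le C$.
\end{lemma}

\begin{proof}
Let $\cA=\partial_t+\cG+(\pi-\theta-\cD_1R/R)'\cD_1+\nu'\cD_2$. A subscript $y$ denotes the derivative in any one coordinate of $y$. Differentiating $\cD_1u=-\theta$ gives $R\pi_\xi=\cD_1u_\xi$ and $R\pi_y=\cD_1u_y+\theta_y$. Also $c_\xi=c(R/R_c-1)$ and $c_y=-cu_y/R_c$. With these identities, the derivatives of \eqref{u} read
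\begin{align}
\cA R&=\frac{cR}{R_c}(R-R_c),\label{R}\\
\cA u_y&=\frac{\theta_y'\cD_1R}R+(R-1)(r_y+\pi'\theta_y)-F_y'\nabla u+\frac{cR}{R_c}u_y .\label{uy}
\end{align}
The maximum principle, applied to $R-R_2$ and $R-R_1$ in \eqref{R}, gives $R_1\le R\le R_2$. Hence $|\pi|+|\nu|\le C(1+|\nabla u|)$.

By \eqref{u}, $\psi=u-g$ satisfies $(\partial_t+\cG)\psi=cg'+\beta(1+|\nabla\psi|^2)$ with a function $\beta$ such that $|\beta|\le C$. We regard $\beta|\nabla\psi|^2$ as a drift term. Since $cg'\le0$, the maximum principle gives $\psi\ge-C$. Therefore $\ln c=\iota(g+\psi)-\iota(g)\le C$. The same equation now gives $\psi\le C$, and so $\ln c\ge-C$. This also bounds $c_\xi$.

Finally, \eqref{R} and \eqref{uy} imply
\[
\cA\big(R^2+|\nabla u|^2\big)\ge|\cD_1R|^2-C|\nabla u|\,|\cD_1R|-C(1+|\nabla u|^2)\ge-C(1+|\nabla u|^2).
\]
The maximum principle bounds $|\nabla u|$, and with it $\pi$ and $\nu$.
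\end{proof}

\subsection{The risk aversion along the optimal flow}

Let $V^0$ be a further independent Brownian motion and $\bar V=(V,V^0)$. Let $Z=(\xi,Y)$ now be the diffusion with generator $\cG$, and let $\E_{t,z}$ refer to $Z_t=z$. By \eqref{u},
\begin{align*}
\dd\xi&=\big(r+\pi'\theta-\tfrac12|\pi|^2-c\big)\dd s+\pi'\dd W+\sqrt\eps\dd V^0,\\
\dd u(s,Z_s)&=-\big(r+\tfrac12|\theta|^2+\tfrac12|\nu|^2\big)\dd s-\theta'\dd W+\nu'\dd\bar V-\sqrt\eps\dd V^0 .
\end{align*}

\begin{lemma}\label{l:kato}
Let $\alpha=R_1/(2R_2)$. For all $z$ and $t_0\le t\le s\le T$,
\[
\E_{t,z}\int_t^s|\cD R|^2(\tau,Z_\tau)\dd\tau\le C(s-t)^{\alpha/4}.
\]
\end{lemma}

\begin{proof}
Fix $z=(\xi,y)$ and $l>0$. At time $t$ start three solutions $\xi^0,\xi^1,\xi^2$ from $\xi-l,\xi,\xi+l$, with the same noises and the same $Y$. They stay strictly ordered, since the coefficients are Lipschitz. A superscript $i$ means evaluation along $(s,\xi^i_s,Y_s)$. For $i=1,2$ put
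\begin{gather*}
\delta_i=\xi^i-\xi^{i-1},\qquad \eta_i=u^{i-1}-u^i,\\
\wh\pi_i=\pi^i-\pi^{i-1},\qquad \wh\nu_i=\nu^{i-1}-\nu^i,\qquad \wh c_i=c^i-c^{i-1}.
\end{gather*}
By Lemma~\ref{l:grad}, $R_1\delta_i\le\eta_i\le R_2\delta_i$ and $|\wh c_i|\le C\delta_i$, and $\wh\pi_i,\wh\nu_i,\wh c_i$ are bounded. Moreover
\begin{equation}\label{pair}
\begin{aligned}
\dd\delta_i&=\wh\pi_i'\big(\dd W+(\theta-\tfrac12(\pi^{i-1}+\pi^i))\dd s\big)-\wh c_i\dd s,\\
\dd\eta_i&=\wh\nu_i'\big(\dd\bar V-\tfrac12(\nu^{i-1}+\nu^i)\dd s\big).
\end{aligned}
\end{equation}
In particular each $\delta_i$ has zero covariation with each $\eta_j$.

\emph{Step 1: a moment of order greater than two.} We use a separately concave function, in the manner of Burkholder \cite{Bu}. Let $q=2+R_1/R_2$ and $\Phi(\delta,\eta)=\delta^{q-1}\eta-\frac12R_1\delta^q$. On the cone $R_1\delta\le\eta\le R_2\delta$ this function is comparable to $\delta^q$, and
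\[
|\delta\Phi_\delta|\le C\Phi,\qquad \Phi_{\eta\eta}=0,\qquad
\Phi_{\delta\delta}=(q-1)\delta^{q-3}\big((q-2)\eta-\tfrac q2R_1\delta\big)\le0 .
\]
Let $\mathbf Q_i$ be the measure under which the two integrators in \eqref{pair} are independent Brownian motions. Its Girsanov kernel is bounded by $C$. Under $\mathbf Q_i$, the process $e^{-Cs}\Phi(\delta_i,\eta_i)$ is a nonnegative local supermartingale. Hence $\delta_i(s)$ and $\eta_i(s)$ have $L^q(\mathbf Q_i)$ norms at most $Cl$ for every $s$. By \eqref{pair}, so do the terminal values of their martingale parts. The inequalities of Doob and Burkholder--Davis--Gundy give the same bound for
\[
\Theta_i=\sup_s\delta_i(s)+\Big(\int_t^T\big(|\wh\pi_i|^2+|\wh\nu_i|^2\big)\dd s\Big)^{1/2}.
\]
Let $\mathbf Q$ be the measure under which $\dd W+(\theta-\pi^1)\dd s$ and $\dd\bar V-\nu^1\dd s$ are independent Brownian motions. The density $\mathrm d\mathbf Q/\mathrm d\mathbf Q_i$ has bounded moments of every order, and $2+\alpha<q$. By H\"older's inequality,
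\begin{equation}\label{mom}
\E^{\mathbf Q}(\Theta_1+\Theta_2)^{2+\alpha}\le Cl^{2+\alpha}.
\end{equation}

\emph{Step 2: second differences of $u$.} Put $\cW=\delta_1\eta_2-\delta_2\eta_1$ and $\bar\delta=\delta_1+\delta_2$. Under $\mathbf Q$ the drifts of $\delta_i$ and $\eta_i$ are $\pm\frac12|\wh\pi_i|^2-\wh c_i$ and $\pm\frac12|\wh\nu_i|^2$. Using Taylor's formula when $\delta_i\le1$, and the linear bounds otherwise, we have
\[
\wh c_i=c^1\big(\eta_i/R_c^1-\delta_i\big)+O(\delta_i^{1+\alpha}),\qquad
\eta_i(T)=-g'(\xi_T^1)\,\delta_i(T)+O\big(\delta_i(T)^{1+\alpha}\big).
\]
The second relation gives $|\cW_T|\le C\bar\delta_T^{\,2+\alpha}$. The first, with the boundedness of $\wh\pi_i$ and $\wh\nu_i$, shows that the $\mathbf Q$-drift of $\cW$ is
\[
c^1\cW+O\Big(\bar\delta^{\,2+\alpha}+\bar\delta\sum_{i=1}^2\big(|\wh\pi_i|^{1+\alpha}+|\wh\nu_i|^{1+\alpha}\big)\Big).
\]
The local martingale part of $\cW$ has an integrand bounded by $C\bar\delta$, so it is a martingale. Multiply $\cW$ by $\exp(-\int_t^\cdot c^1)$, take expectations and use \eqref{mom}. This gives $|\cW_t|\le Cl^{2+\alpha}$, that is,
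\[
|u(t,\xi+l,y)-2u(t,\xi,y)+u(t,\xi-l,y)|\le Cl^{1+\alpha}
\]
for all $t,\xi,y,l$. So the forward difference quotients with steps $l$ and $l/2$ differ by at most $Cl^\alpha$. Summing over dyadic steps, we get
\begin{equation}\label{tay}
|u(t,\xi,y)-u(t,\xi+l,y)-R(t,\xi,y)\,l|\le Cl^{1+\alpha},\qquad l>0 .
\end{equation}

\emph{Step 3: conclusion.} Let $s>t$ and $l=(s-t)^{1/4}$. By \eqref{tay}, $\eta_2=R^1\delta_2+O(\delta_2^{1+\alpha})$ at all times. Hence
\[
l\,|R^1_s-R^1_t|\le R_2|\delta_2(s)-l|+|\eta_2(s)-\eta_2(t)|+C\big(\delta_2(s)^{1+\alpha}+l^{1+\alpha}\big).
\]
The coefficients in \eqref{pair} are bounded, so both increments on the right have $L^2$ norm at most $Cl^2$ under the original measure. Thus $\E|R_s^1-R_t^1|\le Cl^\alpha$.

By \eqref{R}, $|(\partial_t+\cG)R|\le C(1+|\cD R|^2)$. For a large constant $\kappa$ it follows that $(\partial_t+\cG)e^{\kappa R}\ge|\cD R|^2-C$. It\^o's formula now bounds the expectation in the lemma by $C\E|R_s^1-R_t^1|+C(s-t)$.
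\end{proof}

\subsection{Growth of the wealth derivatives}

\begin{lemma}\label{l:high}
There are constants $C$ and $b$ such that $\|\partial_\xi^ku\|\le\exp(Ck^b)$ for all $k\ge1$.
\end{lemma}

\begin{proof}
In this proof a subscript $j$ on $u,\pi,c,\zeta$ means $\partial_\xi^j$, and we call $j$ the index. The symbol $\mathsf e_k$ stands for any quantity $\exp(Ck^C)$. For $f\ge0$ let
\[
\mathsf N(f)=\sup_{t,z}\E_{t,z}\int_t^Tf(s,Z_s)\dd s .
\]
The Markov property gives the inequality of Kac and Khasminskii,
\begin{equation}\label{kac}
\E_{t,z}\Big(\int_t^Tf\dd s\Big)^n\le n!\,\mathsf N(f)^n ,
\end{equation}
and likewise on subintervals. Define
\[
M_j=\max\big\{1,\ \|u_j\|,\ \|\zeta_j\|,\ \|c_j\|,\ \mathsf N(|\cD u_j|^2)^{1/2},\ \mathsf N(|\pi_j|^2)^{1/2}\big\}.
\]
These numbers are finite because $u$ is regular, and $M_1\le C$ by Lemmas~\ref{l:grad} and~\ref{l:kato}. For $k\ge2$, let $\bar M_k$ be the largest product $M_{j_1}\cdots M_{j_n}$ with $1\le j_1,\dots,j_n\le k-1$ and $j_1+\dots+j_n\le k+2$. We claim that
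\begin{equation}\label{Mk}
M_k\le\mathsf e_k\bar M_k .
\end{equation}

Fa\`a di Bruno's formula for $g(\zeta)=u$ and $c=e^{\zeta-\xi}$, together with $\A_3)$, gives
\begin{equation}\label{ck}
|\zeta_k|+|c_k|\le C|u_k|+\mathsf e_k\bar M_k .
\end{equation}
Differentiating $\cD_1u=-\theta$ gives
\begin{equation}\label{pik}
R\pi_k=\cD_1u_k+k\pi_1u_k+\sum_{i=2}^{k-1}\binom ki\pi_iu_{k-i+1}.
\end{equation}
Put $s_i=\frac12\sum_{l=1}^{i-1}\binom il\pi_l'\pi_{i-l}$, so that $s_1=0$ and $s_2=|\pi_1|^2$. Differentiating \eqref{u} gives
\begin{align*}
-(\partial_t+\cG)u_k={}&\sum_{i=1}^k\binom ki\Big\{\pi_i'\cD_1u_{k-i+1}+s_iu_{k-i+2}
+\big(\pi_i'(\theta-\pi)-s_i-c_i\big)u_{k-i+1}\Big\}\\
&+\nu'\cD_2u_k+\frac12\sum_{l=1}^{k-1}\binom kl(\cD_2u_l)'\cD_2u_{k-l}.
\end{align*}
Let $H=1+|\cD u_1|$, and note that $|\pi_1|\le CH$. Substitute \eqref{ck} and \eqref{pik}, and separate the terms that contain $u_k$ or $\cD u_k$. We obtain
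\begin{equation}\label{uk}
|(\partial_t+\cG)u_k|\le CkH|\cD u_k|+Ck^2H^2|u_k|+f_k,\qquad \mathsf N(f_k)\le\mathsf e_k\bar M_k .
\end{equation}
To check the bound on $f_k$, note that, apart from the constant in \eqref{ck}, each remaining term is a product of factors with indices at most $k-1$ and total index at most $k+2$. At most two of the factors are of the form $\pi_j$ or $\cD u_j$, and the Cauchy--Schwarz inequality handles these. The other factors are estimated in the supremum norm. The coefficients sum to at most $\mathsf e_k$.

From \eqref{uk}, with some constant $C_1$,
\[
(\partial_t+\cG)u_k^2\ge\tfrac12|\cD u_k|^2-C_1k^2H^2u_k^2-2|u_k|f_k .
\]
Let $\Xi_s=\exp(C_1k^2\int_t^sH^2\dd\tau)$. By Lemma~\ref{l:kato} we can divide $[t,T]$ into at most $Ck^{8/\alpha}$ intervals, on each of which the expected integral of $2C_1k^2H^2$ is at most $1/2$ from every starting point. By \eqref{kac} and the Markov property, each interval contributes a factor of at most $2$ to $\E\,\Xi_T^2$. Hence $\E\,\Xi_T^2\le\mathsf e_k$. It\^o's formula for $\Xi u_k^2$, the Cauchy--Schwarz inequality and \eqref{kac} with $n=2$ give
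\begin{align*}
u_k^2(t,z)+\frac12\E_{t,z}\int_t^T|\cD u_k|^2\dd s
&\le\|g^{(k)}\|^2\,\E_{t,z}\Xi_T+2\|u_k\|\,\E_{t,z}\Big(\Xi_T\int_t^Tf_k\dd s\Big)\\
&\le\mathsf e_k\big(1+\|u_k\|\bar M_k\big).
\end{align*}
Taking suprema, we find $\|u_k\|+\mathsf N(|\cD u_k|^2)^{1/2}\le\mathsf e_k\bar M_k$. With \eqref{ck} and \eqref{pik}, this proves \eqref{Mk}.

Choose $b\ge4$ and $C_2\ge\ln M_1$ so that the factor in \eqref{Mk} is at most $\exp(C_2k^{b-1})$. For the indices in $\bar M_k$,
\[
j_1^b+\dots+j_n^b\le(k-1)^{b-1}(k+2)\le k^b-k^{b-1},
\]
because $(k-1)^2(k+2)\le k^3$. By induction, $M_k\le\exp(C_2k^b)$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:reg}}

\emph{Step 1: recovering the value.} Let $u$ be a regular solution on $[t_0,T]$ and put
\[
\mathbf f=e^{u-g}\Big(r+\tfrac12R|\pi|^2+\tfrac\eps2(1-R)-c\Big)+\frac{U(ce^\xi)-U(e^\xi)}{w}.
\]
The last term equals $\int_0^{\ln c}e^{s+g(\xi+s)-g(\xi)}\dd s$. So $\mathbf f$ is smooth with bounded derivatives, and $\|\mathbf f\|\le C$ by Lemma~\ref{l:grad}. Treating $\xi$ as a parameter, let $h$ be the bounded solution of
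\begin{equation}\label{heq}
(\partial_t+\cG_Y)h=-\mathbf f,\qquad h(T)=0 .
\end{equation}
It is smooth with bounded derivatives, $\|h\|\le C$, and $(\partial_t+\cG_Y)v_h=-w\mathbf f-U(e^\xi)$.

Using $\Gamma\nabla u=R\pi-\theta$, we can rewrite \eqref{u} as
\[
(\partial_t+\cG_Y)u+\tfrac12|\nabla u|^2+(1-R+\partial_\xi)\Big(r+\tfrac12R|\pi|^2+\tfrac\eps2(1-R)\Big)+cR=0 .
\]
Since $U'(ce^\xi)=e^u$, this says that $(\partial_t+\cG_Y)e^{\xi+u}=-\partial_\xi\big(w\mathbf f+U(e^\xi)\big)$. For each $\xi$, the functions $\partial_\xi v_h$ and $e^{\xi+u}$ are therefore bounded solutions of one linear problem, and so they coincide. Thus
\begin{equation}\label{ph}
p_h=e^{u-g},\qquad a_h=Rp_h .
\end{equation}
Both functions lie between two positive constants, and $(\pi,c)$ is given by \eqref{opt}.

\emph{Step 2: the blocks of $h$.} By \eqref{pa} and \eqref{ph},
\[
h_\xi=e^{u-g}-(1+T-t)-(1+g')h .
\]
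Lemma~\ref{l:high}, condition $\A_3)$ and the formulas of Fa\`a di Bruno and Leibniz give
\[
\|\partial_\xi^{k+1}h\|\le\exp\big(C(k+1)^C\big)\Big(1+\max_{j\le k}\|\partial_\xi^jh\|\Big).
\]
Hence $\|\partial_\xi^kh\|\le\exp(Ck^{b})$ for $k\ge1$, with a larger $b$. Take $k=\lfloor i^{1/b}\rfloor$ in \eqref{revb}. Since $\omega(i)=o(i^{1+1/b})$, we get
\begin{equation}\label{xi}
\|P_i^\xi h\|\le C2^{-11\omega(i)},\qquad i\ge0 .
\end{equation}
Lemma~\ref{l:lin}(b) gives $\|P_j^yh\|\le C2^{-2j}$. Up to a constant, each of these two bounds also holds for $\|\Pi_{ij}h\|$. Their geometric mean with weights $1/8$ and $7/8$ gives $\|\Pi_{ij}h\|\le C2^{-\omega(i)-7j/4}$.

It follows that $|\partial_\xi^kh|_{7/4}\le C$ for $k\le2$. So $p_h$, $a_h$ and $\nabla p_h$ are bounded in the norm $|\cdot|_{3/4}$. By \eqref{ph}, \eqref{opt} and $\A_1)$, the same holds for $\mathbf f$. Lemma~\ref{l:lin}(c) now gives $\|P_j^yh\|\le C2^{-11j/4}$. The geometric mean of \eqref{xi} and this bound, with weights $1/11$ and $10/11$, gives $\|\Pi_{ij}h\|\le C\tau_{ij}$. Thus \eqref{reg} holds on $[t_0,T]$ with $K_*$ independent of $\eps$ and $t_0$.

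\emph{Step 3: existence for fixed $\eps$.} We use the linear Schauder theorem \cite[Theorem IV.5.1]{LSU}. Suppose that the coefficients and the right side of a uniformly parabolic Cauchy problem are bounded in the parabolic H\"older space of non-integer order $s>0$, and that the terminal value lies in $C^{s+2}$. The theorem gives a unique solution in the space of order $s+2$, with the corresponding bound.

Equation \eqref{u} is a quasilinear equation for $u-g$ with smooth coefficients. It is uniformly parabolic as long as the space gradient of $u$ is bounded and $R$ is bounded away from zero. The usual fixed-point argument with frozen coefficients therefore gives a regular solution on a short interval, starting from any terminal value with the properties required of a regular solution.

Consider a solution that is regular on $[t_0,T]$ for every $t_0>t_*$. By \eqref{reg}, the functions $\partial_\xi^k\nabla^lh$ with $k\le2$, $l\le1$ are uniformly Lipschitz in space. By \eqref{heq}, $\|h_t\|\le C_\eps$, so that
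\[
\|\Pi_{ij}(h(t)-h(s))\|\le C_\eps\min\{|t-s|,\tau_{ij}\}.
\]
As in \eqref{half}, the same functions are then $1/2$-H\"older in time. By \eqref{ph}, the coefficients of the equation for $u-g$ are H\"older continuous uniformly on $(t_*,T]$. Repeated use of the Schauder theorem bounds all derivatives of $u-g$ there. Since also $R\ge R_1$, the solution extends regularly to $t_*$, and beyond it if $t_*>0$. Hence a regular solution exists on $[0,T]$.

\emph{Step 4: the limit $\eps\to0$.} Let $h^\eps$ be the function of Step 1 on $[0,T]$. By \eqref{reg}, the $h^\eps$ and their space derivatives up to order two are bounded and H\"older continuous in space, uniformly in $t$ and $\eps$. By \eqref{heq}, the $h_t^\eps$ are locally uniformly bounded. The Arzel\`a--Ascoli theorem and interpolation give a sequence $\eps\to0$ along which $h^\eps$ and these space derivatives converge locally uniformly. By \eqref{heq}, so do the time derivatives.

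The limit $h$ belongs to $\cX\cap C^{1,2}(\cK)$ and vanishes at $T$. It satisfies \eqref{reg}, where the block bounds pass to the limit by dominated convergence. With the original coefficients it solves
\[
(\partial_t+\cG_Y)h+(r-c^*)p_h+\tfrac12a_h|\pi^*|^2+\frac{U(c^*e^\xi)-U(e^\xi)}w=0 .
\]
Multiplied by $w$, this is equation \eqref{hjb} for $v_h$.\qed

\end{document}
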